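# The Price of Pooling for LRU Caching with Arbitrarily Interleaved Zipf Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Quan, Ji and Shroff proved that a large pooled LRU cache matches the best static separation when Zipf flows with disjoint catalogs and equal item sizes arrive at constant rates. We determine how far this comparison can move when the rates vary. Let $M\ge2$ flows request unit-size items, each flow being i.i.d. with the same Zipf exponent $\alpha>1$. The flows may be interleaved in any way, even by an adversary who knows all the requests. In the long run, and as the cache size grows, the ratio of the misses under pooling to those under the best static separation in hindsight is at most

$$
\rho(\alpha,M)=\begin{cases}\alpha\,(1-1/M)^{\alpha-1}, & \alpha\le M-1,\\[1mm] M\left(1-\frac{M-1}{M\alpha}\right)^{\alpha}, & \alpha\ge M-1.\end{cases}\tag{1}
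$$

For disjoint catalogs, a round-robin schedule attains this constant, and the smallest possible ratio is $M^{1-\alpha}$. Pooling can therefore lose, but with two flows it loses by a factor below $2/\sqrt e\approx1.213$ for every $\alpha$. For disjoint catalogs we also find the exact worst case of each individual flow, under general popularity laws whose rescaled working-set functions have smooth limits. It is approached by concatenating round-robin schedules.

## 1. Introduction

An operator who serves several request flows from one Least Recently Used (LRU) cache can let the flows compete for the whole space, or reserve a fixed part for each. The choice is usually made before the traffic is known. This paper asks how much each choice can cost over all the ways in which the flows might arrive.

### 1.1 Background and current practice

Key-value stores commonly divide their memory by application. Tan, Quan, Ji and Shroff [1] studied when such a division helps. For Zipf flows with disjoint catalogs, equal item sizes and constant Poisson rates, they showed that a pooled cache organizes itself: its miss probability is asymptotically that of the optimal separation [1, Theorem 3].

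Pooling needs no tuning, so they recommend it especially for time-varying traffic. They support this with a simulation in which two flows with $\alpha=2$ periodically exchange their rates and pooling wins. Their theorems assume constant rates.

### 1.2 The time-varying rate puzzle

One might expect that variation in the rates can only favor the adaptive scheme. This is false. Take two flows with disjoint catalogs, the same Zipf law with $\alpha=2$, and equally many requests. The best separation of a large cache of size $x$ gives about $x/2$ slots to each.

**Case 1: A tie.** At constant rates, the ratio of pooled to separated misses tends to $1$, by [1].

**Case 2: Pooling wins.** If the flows take very long turns, the active flow uses the whole pooled cache. The ratio tends to $1/2$.

**Case 3: Separation wins.** Let each turn last until about $2x/3$ distinct items have been requested. When a flow resumes, only about $x/3$ of its items remain in the pooled cache. A turn costs about $x/2$ misses under pooling and $4x/9$ under separation. The ratio tends to $9/8$.

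Our results imply that no arrival pattern takes this example outside $[1/2,9/8]$.

### 1.3 Summary of contributions

Throughout, items have unit size and each flow is i.i.d. We first let the number of requests grow, and then the cache size.

(1) For Zipf flows with a common exponent $\alpha>1$, pooling is within the factor (1) of the best static separation, for all interleavings simultaneously. This holds even if the catalogs overlap. For disjoint catalogs the extreme ratios are exactly $M^{1-\alpha}$ and $\rho(\alpha,M)$ (Theorem 3).

(2) For disjoint catalogs and popularity laws satisfying the scaling condition (A) below, we find the largest number of misses that an interleaving can inflict on a given flow (Theorem 1). For Zipf flows with a common exponent the answer has a closed form (Corollary 1).

(3) Under (A), we show that a time-varying Che approximation with slightly reduced capacity bounds the true misses, uniformly over interleavings (Theorem 2). A packing inequality (Lemma 1) then reduces the analysis to families of disjoint time intervals.

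### 1.4 Related work

Jelenković [2] found the LRU miss probability of a single Zipf flow. Pooling and separation are compared at constant rates in [1] and by Dehghan et al. [3]. The characteristic time approximation is due to Fagin [4] and Che et al. [5]. Requests driven by a given modulating process are analyzed in [6, 7, 8].

Time-sliced processes have long been studied in computer architecture, for long turns [9] and for very short ones [10]. The closest work is that of Suh, Devadas and Rudolph [11]. They gave an approximate model for turns of any length and found that partitioning can improve on shared LRU. Our round-robin formula (3) is essentially their model in our scaling. These papers evaluate given schedules, whereas we optimize over all schedules.

Competitive analysis of shared caches, as in [14, 15], allows arbitrary requests within each flow. The classical phase argument [12, 13], which we also use, bounds the misses in an interval by its number of distinct items. In our setting it leads to the factor $\alpha$, the limit of (1) as $M\to\infty$. For fixed $M$, the sharp constant stays bounded as $\alpha$ grows.

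## 2. Model and intuitive results

The cache has $x$ slots and starts empty. Flow $k$, $1\le k\le M$, is an i.i.d. sequence of requests with popularities $(q^{(k)}_i)$. The flows need not be independent of one another. Their catalogs may overlap unless we say that they are disjoint.

A *schedule* of length $T$ is a sequence $I_1,\dots,I_T\in\{1,\dots,M\}$. At time $t$, flow $I_t$ issues its next request. Let $L_k$ be the number of misses of flow $k$ in the pooled LRU cache, and let $L=\sum_kL_k$.

A *separation* gives flow $k$ its own LRU cache with $x_k$ slots, where $\sum_kx_k=x$. Let $S$ be the smallest total number of misses of any separation on the same requests.

The mean number of distinct items in $z$ requests of flow $k$ is
$$m_k(z)=\sum_i\big(1-(1-q^{(k)}_i)^z\big).$$
We assume that each catalog has more than $x$ items, and set $\tau_k=m_k^{\leftarrow}(x)\ge x$, where the arrow denotes the inverse function. The popularities may depend on $x$, subject to the following condition.

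**(A)** As $x\to\infty$, $m_k(\tau_kz)/x\to f_k(z)$ for every $z\ge0$. The limit $f_k$ is continuous and strictly increasing on $[0,\infty)$ and continuously differentiable on $(0,\infty)$.

Then $f_k$ is concave, $f_k(0)=0$ and $f_k(1)=1$. Condition (A) holds for Zipf laws with $\alpha>1$, where $f_k(z)=z^{1/\alpha}$. It also holds for Zipf laws with $\alpha<1$ on a catalog of $\lceil cx\rceil$ items, $c>1$.

**Loads.** For a set $W$ of times, let $A_k(W)$ be the number of requests of flow $k$ in $W$, divided by $\tau_k$. The *load* of flow $k$ is $a_k=A_k(\{1,\dots,T\})$, and $|a|=\sum_ka_k$.

The notation $X\le Y+o(|a|)$ has the following uniform meaning. For every $\epsilon>0$ and every sufficiently large $x$, almost surely $X\le Y+\epsilon|a|$ holds for *all* sufficiently long schedules. In particular, the schedule may depend on the requests.

**Windows.** Fix a level $\sigma\in[1/2,1]$. The *window* $W_t=(s_t,t]$ is the shortest interval of times ending at $t$ such that
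$$\sum_jf_j(A_j(W_t))\ge\sigma .$$
It exists for all $t\ge\sum_j\lceil\tau_j\rceil$. Times without a window are omitted from all sums. The left endpoints $s_t$ are nondecreasing, and $A_j(W_t)\le1+1/\tau_j\le2$.

A *packing* is a family of pairwise disjoint windows. Every window has $f_j(A_j(W))\ge1/(2M)$ for some $j$. Hence every packing has at most $K|a|$ members, where $K=1/\min_jf_j^{\leftarrow}(1/(2M))$.

The *nominal cost* of flow $k$ is
$$J_k=\frac1{\tau_k}\sum_{t:\,I_t=k}f_k'(A_k(W_t)).\tag{2}$$
It depends only on the schedule.

**Main Result (Intuitive Description).** *For a large cache and Zipf flows with a common exponent $\alpha>1$ and disjoint catalogs, pooling compares worst with separation when the flows take equal turns of a critical length. The ratio is then $\rho(\alpha,M)$.*

**Sketch of the proof.** The cache holds roughly the items of the current window, so $L_k$ is at most about $xJ_k$. A flow misses often when the windows contain few of its requests, and we charge these misses to a packing of such windows. A window that is poor in one flow must be rich in the others, whose loads are limited. This gives the worst case of each flow.

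Different flows may have different worst schedules, so the total needs a second step. We use the packings of the lightly loaded flows to locate intervals in which the heavily loaded flows do well. The savings there compensate for the imbalance.

## 3. Multiple competing flows

### 3.1 Worst-case miss counts

A *round* with quanta $n\in[0,\infty)^M$ consists of a turn of $\lfloor n_1\tau_1\rfloor$ requests of flow 1, then a turn of $\lfloor n_2\tau_2\rfloor$ requests of flow 2, and so on. A round-robin schedule repeats one round. Define
$$r_k(n)=f_k^{\leftarrow}\Big(\big(1-\textstyle\sum_{j\ne k}f_j(n_j)\big)^+\Big),\qquad \lambda_k(r;n)=\min\{1,\max\{r,r_k(n)\}\},$$
$$R_k(n)=\int_0^{n_k}f_k'(\lambda_k(r;n))\,dr.\tag{3}$$
When a round overflows the cache, $\lambda_k(r;n)$ describes how much of the past of flow $k$ is still cached at position $r$ of its turn. To allow rounds of several types, set
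$$\widehat R_k(b)=\sup\Big\{\sum_i\theta_iR_k(n^i):\ \theta_i\ge0,\ \sum_i\theta_in^i\le b\Big\},$$
where the sums are finite and the inequality is coordinatewise.

**Theorem 1.** *Assume (A) and fix $b\in(0,\infty)^M$. Let $L_k^*(N)$ be the maximum of $L_k$ over all schedules with $\lfloor Nb_j\tau_j\rfloor$ requests of flow $j$ for each $j$. If the catalogs are disjoint, then almost surely*
$$\lim_{x\to\infty}\limsup_{N\to\infty}\left|\frac{L_k^*(N)}{xN}-\widehat R_k(b)\right|=0.$$
*The upper bound on $L_k^*(N)$ also holds for overlapping catalogs.*

The proof is in Section 6.3.

### 3.2 Packing property

**Lemma 1.** *Let $\psi\ge0$ be nonincreasing and integrable on $(0,\infty)$, and zero for large arguments. Put $\varphi(A)=\int_0^\infty\psi(\max\{r,A\})\,dr$. For every schedule and every $k$, there is a packing $\mathcal P$ with*
$$\frac1{\tau_k}\sum_{t:\,I_t=k}\psi(A_k(W_t))\le\sum_{W\in\mathcal P}\varphi(A_k(W)).$$

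This inequality is deterministic and loses no constant factor, which is what makes the final bounds sharp. It is proved in Section 6.1.

### 3.3 Connection to the Che approximation

Formula (2) is the Che approximation with the characteristic time replaced by the moving window $W_t$.

**Theorem 2.** *Under (A), for every fixed $\sigma\in[1/2,1)$,*
$$L_k/x\le J_k+o(|a|).$$

The proof is in Section 6.2.

## 4. Pooling and separation

In this section the flows are *Zipf flows*: their laws do not depend on $x$, and $q_i^{(k)}\sim c_k/i^\alpha$ with $c_k>0$ and a common $\alpha>1$. Write
$$\beta=1/\alpha,\qquad\gamma=1-\beta,\qquad Z=\sum_ka_k^\beta,\qquad\zeta_k=a_k^\beta/Z .$$
Note that $|a|\le Z^\alpha\le M^{\alpha-1}|a|$.

Let $P_k(y)$ be the stationary miss probability of flow $k$ alone in an LRU cache with $y$ slots. We use the following known asymptotics ([2]; see also [1, Corollary 1] and its proof):
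$$m_k(z)\sim\Gamma(1-\beta)(c_kz)^\beta,\qquad P_k(y)\sim\beta\,\Gamma(1-\beta)^\alpha c_k\,y^{1-\alpha}.\tag{4}$$
Thus (A) holds with $f_k(z)=f(z)=z^\beta$. The next lemma is proved in Section 6.4.

**Lemma 2.** *For Zipf flows, $S/x=\beta Z^\alpha+o(|a|)$. If instead every flow has a private LRU cache with $x$ slots, the total number $S_0$ of misses satisfies $S_0/x=\beta|a|+o(|a|)$.*

The optimal separation gives flow $k$ asymptotically the fraction $\zeta_k$ of the cache.

### 4.1 The price of pooling

**Theorem 3.** *Consider $M\ge2$ Zipf flows with common exponent $\alpha>1$. Maxima and minima below are over all schedules of length $T$. Almost surely,*
$$\limsup_{x\to\infty}\ \limsup_{T\to\infty}\ \max\frac LS\le\rho(\alpha,M).\tag{5}$$
*If the catalogs are disjoint, then (5) is an equality, attained by round-robin schedules, and almost surely*
$$\lim_{x\to\infty}\ \liminf_{T\to\infty}\ \min\frac LS=M^{1-\alpha}.\tag{6}$$

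We first bound the nominal costs at level $\sigma=1$. This part is deterministic and allows arbitrary positive numbers $\tau_k$. Put $y_k(W)=A_k(W)^\beta$, so that every window satisfies $\sum_ky_k(W)\ge1$.

For $v>0$, direct integration gives
$$\int_0^\infty\big(f'(\max\{r,A\})-\beta v^{1-\alpha}\big)^+dr=\gamma\,(v-A^\beta)^+.\tag{7}$$
Apply Lemma 1 to $\psi=(f'-\beta v^{1-\alpha})^+$ and discard windows of weight zero. We obtain a packing $\mathcal P$ with
$$J_k\le\frac1{\tau_k}\sum_{t:\,I_t=k}\min\{f'(A_k(W_t)),\beta v^{1-\alpha}\}+\sum_{W\in\mathcal P}\gamma\,(v-y_k(W)).\tag{8}$$

Now take parameters $d_k>0$ and $\kappa_k\in[0,\gamma]$, and define
$$D=\sum_kd_k,\quad w_k=\beta d_k^{1-\alpha},\quad\vartheta=1-\gamma D,\quad C_k=\gamma d_k-\kappa_k(\vartheta+\gamma d_k).$$
The tangent to $f$ at $d_j^\alpha$ gives $y_j(W)\le\gamma d_j+w_jA_j(W)$. Also $\gamma y_k\ge\kappa_ky_k\ge\kappa_k(1-\sum_{j\ne k}y_j)$. Hence every window satisfies
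$$\gamma\,(d_k-y_k(W))\le C_k+\kappa_k\sum_{j\ne k}w_jA_j(W).\tag{9}$$

Let $U_j(\mathcal P)=a_j-\sum_{W\in\mathcal P}A_j(W)\ge0$ be the load of flow $j$ left uncovered by $\mathcal P$. By (8) with $v=d_k$ and (9), some packing $\mathcal P_k$ satisfies
$$J_k\le w_ka_k+C_k|\mathcal P_k|+\kappa_k\sum_{j\ne k}w_j\big(a_j-U_j(\mathcal P_k)\big).\tag{10}$$
The packings $\mathcal P_k$ can have different sizes, so the terms $C_k|\mathcal P_k|$ need not cancel even if $\sum_kC_k=0$. The next proposition overcomes this.

**Proposition 1.** *Suppose that $\vartheta>0$, that $\sum_kC_k=0$, and that $\kappa_k=\gamma$ whenever $C_k>0$. Then every schedule satisfies*
$$\sum_kJ_k\le\sum_k\Big(w_ka_k+\kappa_k\sum_{j\ne k}w_ja_j\Big).\tag{11}$$

*Proof.* Call flow $k$ *heavy* if $C_k>0$, and *light* otherwise. If no flow is heavy, all $C_k$ vanish and (10) suffices. Otherwise we keep (10) for the light flows and derive a different bound for each heavy flow $k$.

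For such a flow, $C_k=\gamma(\beta d_k-\vartheta)$. Put
$$v_k=d_k-C_k/\gamma=\gamma d_k+\vartheta,\qquad\hat w_k=\beta v_k^{1-\alpha}>w_k,$$
and use (8) with $v=v_k$. Since $\gamma(v_k-y_k)=\gamma(d_k-y_k)-C_k$, inequality (9) bounds the second sum in (8) by $\kappa_k\sum_{j\ne k}w_ja_j$.

To bound the first sum, let $\mathcal Q$ be any packing and let $W\in\mathcal Q$. The left endpoints of windows are nondecreasing. So if the $i$-th request of flow $k$ inside $W$ occurs at time $t$, then $A_k(W_t)\ge i/\tau_k$. The requests in $W$ therefore contribute at most
$$\int_0^{A_k(W)}\min\{f'(r),\hat w_k\}\,dr\le w_kA_k(W)+\gamma(d_k-v_k)=w_kA_k(W)+C_k .$$
Here we used (7) with $v=d_k$ and $A=v_k^\alpha$. Uncovered requests contribute at most $\hat w_k$ per unit of load. Hence, for every packing $\mathcal Q$,
$$J_k\le w_ka_k+\kappa_k\sum_{j\ne k}w_ja_j+C_k|\mathcal Q|+(\hat w_k-w_k)U_k(\mathcal Q).\tag{12}$$

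Let $C=\sum_{k\text{ heavy}}C_k$, and put $\pi_l=-C_l/C$ for each light flow $l$. These weights are nonnegative and sum to one. Average (12) over $\mathcal Q=\mathcal P_l$ with weights $\pi_l$, sum over the heavy flows, and add (10) for the light flows. The coefficient of $|\mathcal P_l|$ is $C\pi_l+C_l=0$. It remains to show that no uncovered load has a positive coefficient, that is,
$$\pi_l(\hat w_k-w_k)\le\kappa_lw_k\qquad(k\text{ heavy},\ l\text{ light}).\tag{13}$$

First, $-C_l=\kappa_l\vartheta-(1-\kappa_l)\gamma d_l\le\kappa_l\vartheta$, so $\pi_l\le\kappa_l\vartheta/C_k$. Next, put $u=\beta d_k/\vartheta>1$. The weighted arithmetic–geometric mean inequality gives $v_k/d_k=\gamma+\beta/u\ge u^{-\beta}$. Thus
$$\frac{\hat w_k}{w_k}=\Big(\frac{v_k}{d_k}\Big)^{1-\alpha}\le u^{\gamma}\le1+\gamma(u-1)=1+\frac{C_k}{\vartheta}.$$
These two bounds give (13). ∎

*Proof of Theorem 3.*

**Step 1: the nominal bound.** We show that, at level $\sigma=1$,
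$$\sum_kJ_k\le\rho(\alpha,M)\,\beta Z^\alpha.\tag{14}$$
The right side of (11) is increasing in each $a_k$. We may therefore replace zero loads there by positive numbers tending to zero, and so assume that all $a_k>0$.

For a number $D$ chosen below, take $d_k=D\zeta_k$ and $N=(Z/D)^\alpha$. Then $w_ka_k=N\beta d_k$, and the right side of (11) equals $NB$, where
$$B=\beta D+\beta\sum_k\kappa_k(D-d_k).$$
If all $\kappa_k$ equal $\gamma$, then $\sum_kC_k=\gamma(\beta D-M\vartheta)$.

*Case $\alpha\ge M-1$.* Take all $\kappa_k=\gamma$ and
$$D=\frac{M}{\beta+M\gamma}=\Big(1-\frac{M-1}{M\alpha}\Big)^{-1}.$$
Then $\vartheta=\beta D/M>0$ and $\sum_kC_k=0$, so Proposition 1 applies. We have $B=\beta D(\beta+M\gamma)=\beta M$. Thus $NB=\beta Z^\alpha MD^{-\alpha}$, which is (14).

*Case $\alpha<M-1$.* Take $D=M/(M-1)$, so that $\vartheta=(\beta M-1)/(M-1)>0$. For $s\ge1$, put
$$\kappa_k=\min\Big\{\gamma,\ \frac{s\gamma d_k}{\vartheta+\gamma d_k}\Big\}.$$
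If $\kappa_k<\gamma$, then $C_k=(1-s)\gamma d_k\le0$. At $s=1$, every $C_k$ is nonnegative. For large $s$, every $\kappa_k$ equals $\gamma$, and
$$\sum_kC_k=\gamma D\big(1-(M-1)/\alpha\big)<0 .$$
By continuity, some $s$ gives $\sum_kC_k=0$, and Proposition 1 applies. Since $D-1=D/M$,
$$B=B+\sum_kC_k=D-\sum_k\kappa_k\,(d_k-D/M).$$
The last sum is nonnegative, because $\kappa_k$ is a nondecreasing function of $d_k$ and $D/M$ is the average of the $d_k$. Hence $NB\le Z^\alpha D^{1-\alpha}$, which is (14).

**Step 2: the true misses.** Windows at level $\sigma<1$ become windows at level $1$ when each $\tau_k$ is replaced by $\sigma^\alpha\tau_k$. This replacement divides both $J_k$ and $Z$ by $\sigma$. So (14) holds at level $\sigma$ with an extra factor $\sigma^{1-\alpha}$ on the right. Apply Theorem 2 and Lemma 2, use $|a|\le Z^\alpha$, and let $\sigma\uparrow1$. This proves (5).

**Step 3: sharpness.** Let the catalogs be disjoint. If $n_k=d_k^\alpha$, all $d_k\le1$ and $D\ge1$, then (3) becomes
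$$R_k(n)=d_k-\gamma\,(1-D+d_k)^+.\tag{15}$$
Take $d_k=D/M$, with $D$ as in Step 1. If $\alpha\ge M-1$, then $1-D+d_k\ge0$ and $\sum_kR_k(n)=\beta M$. Otherwise $1-D+d_k=0$ and $\sum_kR_k(n)=D$.

By Lemma 4 in Section 6.3, pooling has asymptotically at least $x\sum_kR_k(n)$ misses per round. By Lemma 2, the best separation has asymptotically $x\beta D^\alpha$. In both cases the ratio is $\rho(\alpha,M)$.

**Step 4: the best case.** With disjoint catalogs, a request that misses in a private cache of size $x$ also misses in the pooled cache. Hence $L\ge S_0$, with equality when the flows are served one after another. By Lemma 2, $S_0/S$ is asymptotically $|a|/Z^\alpha$. Its minimum is $M^{1-\alpha}$, reached at equal loads. This proves (6). ∎

### 4.2 Impacts on individual flows

Under the optimal separation, flow $k$ has asymptotically $x\beta Z^\alpha\zeta_k$ misses. Pooling at constant rates gives the same number for disjoint catalogs [1, Corollary 4]. Define
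$$G_\alpha(\zeta)=\begin{cases}\alpha(1-\zeta)^{\alpha-1},&0<\zeta\le1/(\alpha+1),\\[1mm]\zeta^{-1}\big(1-(1-\zeta)/\alpha\big)^\alpha,&1/(\alpha+1)\le\zeta\le1.\end{cases}$$

**Corollary 1.** *For Zipf flows and a positive load vector $a$,*
$$\widehat R_k(a)=G_\alpha(\zeta_k)\,\beta Z^\alpha\zeta_k .$$
*Thus, in the limit of Theorem 1, pooling multiplies the misses of flow $k$ by at most $G_\alpha(\zeta_k)$ relative to the optimal separation. For disjoint catalogs, a single round-robin schedule attains this factor.*

*Proof.* Put $d_j=D\zeta_j$ and $N=(Z/D)^\alpha$. If $\zeta_k\ge1/(\alpha+1)$, take $D=1/(\gamma+\beta\zeta_k)$ and $\kappa_k=\gamma$. Otherwise take $D=1/(1-\zeta_k)$ and $\kappa_k=(\alpha-1)d_k\le\gamma$. In both cases $C_k=0$, so (10) gives
$$J_k\le N\beta\big(d_k+\kappa_k(D-d_k)\big).$$
The right side equals $N\beta$ in the first case and $Nd_k$ in the second. Each equals the claimed value. Step 2 above transfers this bound to $L_k/x$, and Theorem 1 then transfers it to $\widehat R_k(a)$.

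In both cases $d_k\le1\le D$, which is all that (15) requires for flow $k$. With $n_j=d_j^\alpha$, we have $Nn=a$, and $NR_k(n)$ equals the same value. This gives the lower bound, and Lemma 4 gives attainment. ∎

The function $G_\alpha$ decreases from $\alpha$ to $1$, so small flows are the most exposed. Also, $\rho(\alpha,M)=G_\alpha(1/M)$.

Adding the individual worst cases does not prove Theorem 3. For $\alpha=2$ and $\zeta=(2/7,5/7)$, their sum gives the factor $8/7$, while the total is at most $9/8$.

### 4.3 Engineering implications

The table lists the asymptotic extreme values of $L/S$ for disjoint catalogs, computed from Theorem 3.

| | $M=2$ | $M=3$ | $M=10$ |
|---|---|---|---|
| $\alpha=1.2$ | 0.871 to 1.047 | 0.803 to 1.107 | 0.631 to 1.175 |
| $\alpha=1.5$ | 0.707 to 1.089 | 0.577 to 1.225 | 0.316 to 1.423 |
| $\alpha=2$ | 0.500 to 1.125 | 0.333 to 1.333 | 0.100 to 1.800 |

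**Corollary 2.** *For $\alpha>1$ and $M\ge2$,*
$$\rho(\alpha,M)<\big(e(1-1/M)\big)^{\alpha-1}<M^{\alpha-1}.$$
*For Zipf flows and large $x$, almost surely a pooled cache with $\lceil e(1-1/M)x\rceil$ slots has fewer misses than every separation of $x$ slots, on all sufficiently long schedules. For disjoint catalogs, no smaller factor works for every $\alpha>1$.*

*Proof.* Put $\mu=1-1/M$. The two branches of $\log\rho$ are $\log\alpha+(\alpha-1)\log\mu$ and $\log M+\alpha\log(1-\mu/\alpha)$. Both are strictly concave in $\alpha$. They have the same value and derivative at $\alpha=M-1$. At $\alpha=1$ the value is $0$ and the derivative is $1+\log\mu$. This gives the first inequality, and shows that $\rho^{1/(\alpha-1)}\to e\mu$ as $\alpha\downarrow1$. The second inequality follows from $e(M-1)<M^2$.

By (4) and Lemma 2, enlarging the cache by a factor $s$ multiplies $S$ asymptotically by $s^{1-\alpha}$. The remaining claims follow from Theorem 3. ∎

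In this model, pooling is therefore the safer choice when the arrival pattern is unknown. It can lose a factor $\rho(\alpha,M)<\alpha$, however many flows there are. A static separation can lose the larger factor $M^{\alpha-1}$, even when tuned in hindsight.

## 5. Conclusion

For large caches and Zipf flows with a common exponent $\alpha>1$, the self-organizing behavior found in [1] survives every arrival pattern up to the sharp factor $\rho(\alpha,M)$. The worst loss occurs when the flows take turns on the time scale at which the cache fills. For individual flows, concatenations of round-robin schedules remain extremal under the more general condition (A). We have not determined the sharp overall constant for unequal exponents or unequal item sizes, nor the rate of convergence in $x$.

## 6. Proofs

### 6.1 Proof of Lemma 1

Write $\tau=\tau_k$. For integers $N\ge1$, put
$$\psi_N=\psi(N/\tau)/\tau,\qquad\varphi_N=\sum_{i\ge1}\psi_{\max\{i,N\}}.$$
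Since $\psi$ is nonincreasing, $\varphi_N\le\varphi(N/\tau)$. Moreover, $\varphi_N-\varphi_{N+1}=N(\psi_N-\psi_{N+1})$, and both sequences are eventually zero. For $0<h\le\varphi_1$, let $B(h)=\max\{N:\varphi_N\ge h\}$. Then $B(h)=N$ on $(\varphi_{N+1},\varphi_N]$, so
$$\psi_N=\int_0^{\varphi_N}\frac{dh}{B(h)}.\tag{16}$$

For each time $t$ with $I_t=k$, let $N_t=\tau A_k(W_t)$, and give $W_t$ the weight $\varphi_{N_t}$. Let $V(t)$ be the largest weight of a packing made of such windows that end by time $t$. Then $V$ is nonnegative and nondecreasing, and
$$V(t)\ge V(s_t)+\varphi_{N_t}\qquad\text{when }I_t=k.\tag{17}$$

Substituting $h=V(t)-y$ in (16) gives
$$\sum_{t:\,I_t=k}\psi_{N_t}=\int_0^{V(T)}\sum_{t\in E_y}\frac{1}{B(V(t)-y)}\,dy,$$
where $E_y=\{t:I_t=k,\ V(t)-\varphi_{N_t}\le y<V(t)\}$.

Suppose $E_y$ is nonempty, and let $u$ be its largest element. For $t\in E_y$, inequality (17) gives
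$$V(t)>y\ge V(u)-\varphi_{N_u}\ge V(s_u).$$
So $t\in W_u$, and hence $|E_y|\le N_u$. Also $V(t)-y\le V(u)-y\le\varphi_{N_u}$, so $B(V(t)-y)\ge N_u$. The integrand is therefore at most $1$, and the sum is at most $V(T)$. Take a packing that attains $V(T)$. ∎

### 6.2 Proof of Theorem 2

Let $F_k(i,i']$ be the number of distinct items among requests $i+1,\dots,i'$ of flow $k$. The next lemma confines all atypical behavior to a sparse set of requests that does not depend on the schedule.

**Lemma 3.** *Assume (A), and fix $H,\eta>0$. For every sufficiently large $x$, almost surely one can mark some requests of each flow so that:*

*(a) every interval $(i,i']$ of flow $k$ with no mark and with $i'-i\le H\tau_k$ satisfies*
$$\big|F_k(i,i']/x-f_k((i'-i)/\tau_k)\big|\le\eta;$$

*(b) every sufficiently long schedule contains at most $\eta|a|$ marks.*

*Proof.* Call an interval of length at most $H\tau_k$ *atypical* if it violates the inequality in (a). The indicators that different items occur in an interval are pairwise negatively correlated. Hence $\operatorname{Var}F_k(i,i']\le m_k(i'-i)$. By (A) and Chebyshev's inequality, for fixed $0\le u\le v$,
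$$F_k(\lfloor u\tau_k\rfloor,\lfloor v\tau_k\rfloor]/x\to f_k(v-u)\quad\text{in probability}.$$
Apply this on a fine finite grid, using the monotonicity of $F_k$ under inclusion and the uniform continuity of $f_k$. It follows that, for every fixed $U$, the probability that the first $U\tau_k$ requests contain an atypical interval tends to zero.

Put $\xi_0=0$. Let $\xi_{r+1}$ be the least $i'$ such that $(i,i']$ is atypical for some $i\ge\xi_r$, and mark the requests $\xi_1,\xi_2,\dots$. If $(i,i']$ is atypical and $\xi_r\le i<\xi_{r+1}$, then $\xi_{r+1}\le i'$. This proves (a).

The $\xi_r$ are stopping times and form a possibly terminating renewal process. For large $x$, its mean increment is at least $2\tau_k/\eta$. By the strong law, the first $n$ requests contain at most $2\eta n/(3\tau_k)+O(1)$ marks, where the random constant does not depend on $n$. Summing over the flows proves (b). ∎

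*Proof of Theorem 2.* Fix $\theta\in(0,1)$, $h\in(0,\theta/2)$ and $0<\eta<(1-\sigma)/(M+1)$. Apply Lemma 3 with $H=2$.

For large $x$, we have $f_j(1/\tau_j)\le\eta$ for all $j$. The minimality of a window and the subadditivity of $f_j$ then give $\sum_jf_j(A_j(W_t))\le\sigma+\eta$. So an unmarked subinterval of a window contains at most $x(\sigma+\eta+M\eta)\le x$ distinct items. In such an interval, only the first request for each item can miss under LRU.

For fixed $x$, the number of times without a window is bounded, so these times are negligible. We divide the other misses of flow $k$ into three classes.

*Class 1: $W_t$ contains a mark.* Charge the miss to the last marked time $u\le t$. If $t$ is the last miss charged to $u$, then $(u,t]$ is an unmarked subinterval of $W_t$. Each mark is therefore charged at most $x+1$ times. This class has at most $(x+1)\eta|a|$ misses.

*Class 2: $W_t$ is unmarked and $A_k(W_t)\le\theta$.* Select the window of the last such miss, then the window of the last such miss before that window, and so on. This gives a packing that covers the class. Each selected window contains at most $x(f_k(\theta)+\eta)$ misses of flow $k$. The class therefore has at most $x(f_k(\theta)+\eta)K|a|$ misses.

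*Class 3: $W_t$ is unmarked and $A_k(W_t)>\theta$.* Cut flow $k$ into blocks of $g=\lfloor h\tau_k\rfloor$ requests. Consider a block $(u,u+g]$ containing a miss of this class, and let request $i$ be the last such miss in it. Let $(i_0,i]$ be the requests of flow $k$ in the window of that miss. Then $z=(u-i_0)/\tau_k$ lies in $[\theta/2,2]$.

The misses among the requests $(u,i]$ are first occurrences within $(i_0,i]$. By Lemma 3(a) and concavity, their number is at most
$$F_k(i_0,i]-F_k(i_0,u]\le x\Big(\frac g{\tau_k}f_k'(z)+2\eta\Big).$$
Every request in the next block has a window with $A_k\le z+2h$, since left endpoints are nondecreasing. If that block is fully scheduled, it contributes at least $(g/\tau_k)f_k'(z+2h)$ to $J_k$. At most two blocks lack a fully scheduled successor, and each contains at most $x$ misses of this class.

Let $\omega$ be the modulus of continuity of $f_k'$ on $[\theta/2,3]$. Since $g\ge h\tau_k/2$ for large $x$, this class has at most
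$$x\Big(J_k+\big(\omega(2h)+4\eta/h\big)a_k+2\Big)$$
misses. Add the three bounds, and choose first $\theta$, then $h$, and then $\eta$ sufficiently small. ∎

### 6.3 Proof of Theorem 1

**Lemma 4.** *Assume (A) and disjoint catalogs, and fix $n\in[0,\infty)^M$. If a schedule contains $N$ consecutive rounds with quanta $n$, then flow $k$ has at least $x\big(NR_k(n)-o(|a|)\big)$ misses during these rounds.*

*Proof.* We may assume $n_k>0$, so that $N\le2|a|/n_k$ for large $x$. Write $\lambda(r)=\lambda_k(r;n)$. Take $h=n_k/m<1/2$ with $m$ an integer. Since $f_k$ is strictly increasing, every sufficiently small $\eta$ satisfies
$$f_k(1+h)>1+2M\eta,\qquad f_k(r_k(n)+h)+\sum_{j\ne k}f_j(n_j)>1+2M\eta.\tag{18}$$
Apply Lemma 3 with $H=\max\{3,n_1,\dots,n_M\}$, and put $m_0=\lceil2/n_k\rceil$. Call a round *clean* if it and the preceding $m_0$ rounds are among the $N$ rounds and contain no mark. At most $m_0+(m_0+1)\eta|a|$ rounds are not clean.

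In a clean round, cut the turn of flow $k$ at the positions $\lfloor ih\tau_k\rfloor$ into pieces $i=0,\dots,m-1$. The *history* of piece $i$ consists of the preceding $\lceil(\lambda(ih)+h)\tau_k\rceil$ requests of flow $k$. For large $x$, it lies within this round and the preceding $m_0$ rounds.

We claim that more than $x$ distinct items are requested between the start of the history and the start of the piece. If $\lambda(ih)=1$, this follows from the first inequality in (18). Otherwise $\lambda(ih)=\max\{ih,r_k(n)\}$, so the history reaches into an earlier turn. The time span then contains a complete turn of every other flow, and the second inequality in (18) applies.

Hence every item that occurs in the piece but not in its history causes a miss. For large $x$, the number of these items is at least
$$x\big(f_k(\lambda(ih)+2h)-f_k(\lambda(ih)+h)-3\eta\big)\ge x\big(hf_k'(\lambda(ih)+2h)-3\eta\big).$$
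Since $\lambda$ is nondecreasing, a clean round has at least
$$x\Big(\int_0^{n_k}f_k'(\lambda(r)+2h)\,dr-3m\eta\Big)$$
misses of flow $k$. The integral increases to $R_k(n)$ as $h\downarrow0$. Choose $h$, and then $\eta$, sufficiently small. ∎

*Proof of Theorem 1.* For the lower bound, take a finite combination with $\sum_i\theta_in^i\le b$. Run $\lfloor N\theta_i\rfloor$ rounds with quanta $n^i$ for each $i$ in turn, and then issue the remaining requests. Apply Lemma 4 to each stretch and take the supremum over combinations.

For the upper bound, we first check that $\widehat R_k$ is finite. If $\sum_{j\ne k}f_j(n_j)\le1/2$, then $R_k(n)\le n_kf_k'(f_k^{\leftarrow}(1/2))$. Otherwise $\sum_jn_j\ge1/K$ and $R_k(n)\le1+n_kf_k'(1)$. So $R_k$ is bounded by a linear function.

By its definition, $\widehat R_k$ is concave, nondecreasing and positively homogeneous. It has a supergradient $p$ at the interior point $b$. Monotonicity and homogeneity give $p\ge0$, $p\cdot b=\widehat R_k(b)$, and
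$$R_k(n)\le p\cdot n\qquad\text{for all }n\in[0,\infty)^M.\tag{19}$$
Letting $n_k\to\infty$ shows that $p_k\ge f_k'(1)$. Thus $\psi=(f_k'-p_k)^+$ vanishes on $[1,\infty)$ and satisfies the conditions of Lemma 1. Let $\varphi$ be the corresponding function.

The integrand in (3) is nonincreasing in $r$, so the maximum of $R_k(n)-p_kn_k$ over $n_k$ is $\varphi(r_k(n))$. By (19),
$$\varphi(r_k(n))\le\sum_{j\ne k}p_jn_j.$$

Take a window $W$ at level $\sigma<1$, and set $n_j=A_j(W)$. Then $f_k(A_k(W))\ge f_k(r_k(n))-(1-\sigma)$. The function $\varphi$ is continuous, nonincreasing and zero on $[1,\infty)$. With $\omega$ now denoting the modulus of continuity of $\varphi\circ f_k^{\leftarrow}$ on $[0,1]$, we obtain
$$\varphi(A_k(W))\le\sum_{j\ne k}p_jA_j(W)+\omega(1-\sigma).$$
Since $f_k'\le p_k+\psi$, Lemma 1 and the disjointness of the packing yield
$$J_k\le p\cdot a+\omega(1-\sigma)K|a|.$$
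Apply Theorem 2, note that $a/N\to b$, and let $\sigma\uparrow1$. This argument does not use disjoint catalogs. ∎

### 6.4 Proof of Lemma 2

Fix $x$. By the ergodic theorem, for each $y\le x$ the first $n$ requests of flow $k$ almost surely cause $nP_k(y)+o(n)$ misses in a private cache of size $y$. There are finitely many pairs $(k,y)$. Hence, uniformly over long schedules, we may replace the misses of a separation by $\sum_ka_k\tau_kP_k(x_k)$.

Fix $0<\eta<1/M$. By (4), uniformly in $y\ge\eta x/2$,
$$\tau_kP_k(y)=(1+o(1))\,\beta x\,(y/x)^{1-\alpha}\qquad(x\to\infty).\tag{20}$$
Taking $y=x$ proves the claim about $S_0$.

For the upper bound on $S$, give flow $k$ at least $\lfloor((1-M\eta)\zeta_k+\eta)x\rfloor$ slots. By (20), the cost is at most $(1+o(1))(1-M\eta)^{1-\alpha}\beta xZ^\alpha$.

For the lower bound, add $\lceil\eta x\rceil$ slots to every part of an arbitrary separation. This does not increase any $P_k$. For positive $u_k$, Hölder's inequality gives
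$$\sum_ka_ku_k^{1-\alpha}\ge Z^\alpha\Big(\sum_ku_k\Big)^{1-\alpha}.$$
By (20), the cost is at least $(1-o(1))(1+M\eta)^{1-\alpha}\beta xZ^\alpha$. Let $\eta\downarrow0$ and use $Z^\alpha\le M^{\alpha-1}|a|$. ∎

## References

[1] J. Tan, G. Quan, K. Ji and N. Shroff. On resource pooling and separation for LRU caching. arXiv:1708.01673, 2017.

[2] P. R. Jelenković. Asymptotic approximation of the move-to-front search cost distribution and least-recently used caching fault probabilities. *Annals of Applied Probability*, 9(2), 1999.

[3] M. Dehghan, W. Chu, P. Nain and D. Towsley. Sharing LRU cache resources among content providers: a utility-based approach. arXiv:1702.01823, 2017.

[4] R. Fagin. Asymptotic miss ratios over independent references. *Journal of Computer and System Sciences*, 14(2), 1977.

[5] H. Che, Y. Tung and Z. Wang. Hierarchical web caching systems: modeling, design and experimental results. *IEEE Journal on Selected Areas in Communications*, 20(7), 2002.

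[6] P. R. Jelenković and A. Radovanović. Least-recently-used caching with dependent requests. *Theoretical Computer Science*, 326, 2004.

[7] P. R. Jelenković, A. Radovanović and M. S. Squillante. Critical sizing of LRU caches with dependent requests. *Journal of Applied Probability*, 43(4), 2006.

[8] G. Quan, K. Ji and J. Tan. LRU caching with dependent competing requests. *IEEE INFOCOM*, 2018.

[9] D. Thiébaut and H. S. Stone. Footprints in the cache. *ACM Transactions on Computer Systems*, 5(4), 1987.

[10] H. S. Stone, J. Turek and J. L. Wolf. Optimal partitioning of cache memory. *IEEE Transactions on Computers*, 41(9), 1992.

[11] G. E. Suh, S. Devadas and L. Rudolph. Analytical cache models with applications to cache partitioning. *International Conference on Supercomputing*, 2001.

[12] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2), 1985.

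[13] S. Albers, L. M. Favrholdt and O. Giel. On paging with locality of reference. *Journal of Computer and System Sciences*, 70, 2005.

[14] A. K. Katti and V. Ramachandran. Competitive cache replacement strategies for shared cache environments. *IEEE IPDPS*, 2012.

[15] A. López-Ortiz and A. Salinger. Paging for multicore processors. University of Waterloo Technical Report CS-2011-12, 2011.
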